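# Tight Hardness of Optimizing Sparse Matrix Dense Vector Multiplication in the I/O-Model, Assuming Planted CSPs Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding an I/O-efficient program for $y=Ax$, given the positions of the $kN$ nonzeros of an $N\times N$ matrix $A$. We work in the semiring I/O-model with memory size $M$ and block size $B$. The sorting-based algorithm of Bender, Brodal, Fagerberg, Jacob and Vicari exceeds the scanning cost $kN/B$ by a factor $O(\Lambda)$, where $\Lambda=1+\log_{M/B}\max\{1,N/(kM)\}$. It is therefore an $O(\Lambda)$-approximation for every matrix.

We show that this ratio is optimal up to a constant factor, assuming that the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala holds against polynomial-size circuits. For arbitrarily large constant values of $\Lambda$, such circuits cannot separate matrices that need $O(kN/B)$ I/Os from random matrices that need $\Omega(\Lambda kN/B)$. These instances have a tall cache and $k=N^{1-\varepsilon}$, with $\varepsilon$ depending on $\Lambda$. Under the same assumption, no constant ratio is achievable on the matrices with constant $k$. Under its extension to larger alphabets, neither is the ratio $(\log_{M/B}N)^{\beta}$ for any $\beta<1/2$.

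## 1 Introduction

In sparse-matrix dense-vector multiplication (SpMV), one matrix is typically applied to many vectors, and the time goes into moving data. It therefore pays to study the matrix once, reorder it, and generate a program tailored to it. Much of the practical work on SpMV is of this kind.

Bender, Brodal, Fagerberg, Jacob and Vicari [3] analyzed SpMV in the I/O-model of Aggarwal and Vitter [1]. They gave a sorting-based algorithm with $O(\Lambda kN/B)$ I/Os, where
$$\Lambda=1+\log_{M/B}\max\{1,\,N/(kM)\}.$$
They also showed by counting that, over a wide range of parameters, most matrices admit nothing better. This settles the worst case. It leaves open what can be done for a *given* matrix, whose optimum may be as low as the scanning cost $kN/B$. Can the optimum be approximated? Can one recognize the matrices for which tuning is futile? The counting argument gives no test for any single matrix.

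We answer both questions negatively, under a conjecture of Feldman, Perkins and Vempala [7] on planted constraint satisfaction problems (CSPs). Some matrices can be multiplied in a constant number of scans and yet look, to an efficient observer, like random matrices of worst-case cost.

**Results.** All results concern the semiring model of [3]. They assume the conjecture against circuits, in the form stated in Section 2.2.

- For every constant $L\ge 20$ we give a family of random matrices that need $\Omega(L\,kN/B)$ I/Os, whatever the layout of the matrix and the vectors. For every polynomial size bound, circuits of that size cannot distinguish them from certain matrices that need only $O(kN/B)$ I/Os. Both hidden constants are absolute (Theorem 7).

- There is a constant $\gamma>0$ such that no polynomial-time algorithm approximates the optimal number of I/Os within $\gamma\Lambda$, even when $\Lambda$ is restricted to be arbitrarily large. Thus the algorithm of [3] has the best possible ratio, up to a constant factor. The analogous statement holds for column major layout (Corollary 8).

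- For every constant $\rho$ there is a constant $k$ such that ratio $\rho$ is impossible for matrices with $k$ nonzeros per column. If the conjecture extends to all alphabets of size a power of two, then ratio $(\log_{M/B}N)^\beta$ is impossible for such matrices, for every $\beta<1/2$ and suitable constant $k$ (Corollary 8).

- No efficiently checkable condition that holds for a constant fraction of our random matrices implies a lower bound above a fixed multiple of the scanning cost (Corollary 9).

We do not prove NP-hardness. The tight ratio is obtained for $k=N^{1-\varepsilon}$, where $\varepsilon$ decreases with $\Lambda$. In the instances with constant $k$, most rows are empty and the others are long. The tight ratio for matrices with $O(1)$ nonzeros in every row and column remains open.

**Map.** Section 2 defines the model and the assumption, and discusses earlier work. Section 3 gives fast programs for matrices that decompose into tiles. Section 4 proves the lower bound for random matrices. Section 5 shows that tiles can be hidden, and Section 6 draws the conclusions.

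### 1.1 Roadmap of the Hardness Proof

We cut the rows into bands and give every column one nonzero in each band. On a strip of $r$ bands, a column is then a string of length $r$. A *tile* is a large set of strings that uses few symbols in each coordinate. If nearly all strings lie in tiles, a program can sort the input vector by tile and then accumulate each tile in memory. For large $r$, the sorting is paid for by the scan of the coefficients.

Random strings have no useful tiles, so our task is to hide tiles in strings that look random. A planted CSP does a small part of this. Its secret colors the symbols, and the colors along each string usually form a word of a small code. Strings with the same color pattern use a smaller alphabet, and over that alphabet they are *uniformly random*. We can therefore repeat the construction inside each group, with fresh secrets, until the alphabets fit in memory.

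Two difficulties arise. First, the number of groups is a large polynomial, while a planted CSP can be detected with inverse-polynomial advantage. A hybrid argument over the groups fails. We repair this after each level with a minimax argument, which reduces the advantage below any prescribed inverse polynomial and retains the tiles. Second, each level uses up strings, and with binary codes the progress per level is not bounded below. We choose the levels so that their progress adds up like a harmonic series.

## 2 Model of Computation

We use the **semiring I/O-machine** of [3]. It has a memory of $M$ cells and a disk divided into **tracks** of $B$ cells. In memory it can add, multiply, copy, and create the constants 0 and 1. An **I/O** copies a track to $B$ memory cells, or the reverse. In [3], reading a track also clears it, which changes costs by a constant factor only.

The **conformation** of a matrix is the set of positions of its nonzeros. A **program** for a conformation is a sequence of operations that computes $y=Ax$ over every commutative semiring. Initially each coefficient $a_{ij}$ and each variable $x_j$ is stored once on disk. Let $\mathrm{io}(A)$ be the least number of I/Os of a program for the conformation of $A$, where the layouts of $A$, $x$ and $y$ may be chosen freely. Every coefficient must be read, so $\mathrm{io}(A)\ge kN/B$.

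An **approximation algorithm with ratio $\rho$** is a randomized polynomial-time algorithm that receives a conformation, $M$ and $B$. With probability at least $2/3$ it returns a number in $[\mathrm{io}(A),\rho\,\mathrm{io}(A)]$. A procedure that generates programs within a factor $\rho$ of optimal gives such an algorithm, by counting their I/Os.

Our instances depend on an integer $L\ge20$ and a power of two $r\ge4L+4$, both constant, and on a power of two $n$ that tends to infinity. We set
$$M=n^2,\qquad N=n^r,\qquad K=M^{L+1},\qquad r\le B\le n,\qquad r\le k\le N/K,\quad r\mid k. \tag{1}$$
Here $B$ and $k$ are arbitrary within their ranges. Logarithms are binary unless a base is shown.

The first $kK$ rows are divided into $k$ **bands** of $K$ rows. A conformation is **banded** if every column has exactly one nonzero in each band and no others. There are $K^{kN}$ banded conformations. A **strip** is one of the $k/r$ groups of $r$ consecutive bands. We view a strip as a list of $N$ strings in $[K]^r$, one for each column.

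### 2.1 Discussion of the Model

The closest earlier work is that of Jacob and Lieber [10]. They posed the problem of writing an I/O-optimal program for a given sparse matrix, and studied its decision versions for $B=1$ with accesses to coefficients not counted. Malmquist and Robertson [14] proved that optimally partitioning a linked sparse matrix into blocks is NP-complete. Hardness results are also known for red-blue pebbling of general DAGs [17, 5] and for data placement under a fixed access sequence [18].

These results do not give a growing gap in our model. For $B=1$, the naive program is within a constant factor of optimal once coefficients are counted. For larger $B$, a proof must deal with programs that copy data and regroup it into new blocks. We know of no earlier superconstant inapproximability result for this problem.

Our lower bound, like that of [3], is specific to the semiring model. Outside such models, coding can reduce the cost of rearranging data [13].

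The general principle that pseudorandom objects of low complexity make complexity hard to estimate is due to Razborov and Rudich [19] and to Kabanets and Cai [11]. Feige [6] introduced random CSPs as a source of inapproximability. CSPs defined by linear codes were used to obtain integrality gaps for dense subgraphs in [4]. Our recursion with fresh secrets resembles the tree construction of [8].

### 2.2 The Hardness Assumption

Let $q$ be a power of two. A distribution $Q$ on $\mathbb F_q^r$ is **$t$-wise uniform** if any $t$ of its coordinates are jointly uniform. For $0<\alpha<1$, let $Q^\alpha$ draw from $Q$ with probability $1-\alpha$, and uniformly otherwise.

A **constraint** on $v$ variables consists of a uniformly random tuple $(z_1,\dots,z_r)$ of distinct variables and a right-hand side in $\mathbb F_q^r$. In a **null** instance the right-hand sides are uniform. In a **planted** instance a secret $\sigma\in\mathbb F_q^v$ is drawn uniformly, and each right-hand side is $(\sigma(z_i)+w_i)_{i\le r}$ for an independent $w\sim Q^\alpha$. The **advantage** of a circuit on two distributions is the absolute difference of its acceptance probabilities.

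**Hypothesis $\mathrm H_q(\delta)$.** *Fix any $r$, $t$, $\alpha$ and any $t$-wise uniform $Q$ on $\mathbb F_q^r$. For all sufficiently large $v$, a polynomial-size circuit family has advantage at most $1/2$ on planted versus null instances with $\lfloor v^{\delta t}\rfloor$ constraints.*

Our main assumption is that $\mathrm H_2(\delta)$ holds for *some* $\delta>0$. We may take $\delta$ rational and at most $1/2$.

Conjecture 1.5 of [7] asserts, for $q=2$ and randomized polynomial-time algorithms, that $\tilde\Omega(v^{(t+1)/2})$ constraints are necessary. Read for circuits and for all large $v$, it gives $\mathrm H_2(1/2)$. The conjecture is proved in [7] for statistical algorithms, and the noise $\alpha$ is there to defeat Gaussian elimination. For the related refutation problem, the same threshold is attained by known algorithms [2] and is optimal for constant-degree sum-of-squares proofs, over every alphabet [12]. We use $q>2$ only for the polynomial bound at constant $k$.

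## 3 Algorithms

Let $Z$ be a list of strings of length $r$. A **tile** is a set of at least $n^2$ members of the list that take at most $n$ distinct values in each coordinate. Let $u(Z)\in[0,1]$ be the smallest fraction of members left uncovered by a family of disjoint tiles. Two facts are immediate.

- **(T1)** Applying a fixed map to the symbols of each coordinate sends tiles to tiles, and so does not increase $u$.
- **(T2)** Tilings of disjoint sublists combine to a tiling of the whole list.

Consider a banded conformation with an optimal tiling of each strip. We keep $x$ and $y$ in their natural order, set $y=0$, and add the contributions of the strips one at a time. A tile meets at most $rn$ rows, so for large $n$ its partial sums fit in memory together with a few tracks. In this section all hidden constants are absolute.

### 3.1 Column Major Layout

Suppose $B=r$. The coefficients of one column in one strip then fill one track.

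To process a tile, we fetch the variable and the coefficients of each of its columns, at two I/Os per column. We then add its partial sums to $y$ one by one. This takes at most $2rn\le2n^2$ I/Os, which is at most two more per column. An uncovered column is handled directly, with $O(r)$ I/Os. A strip $Z$ thus costs
$$O\big((1+r\,u(Z))\,N\big)=O\big((1+r\,u(Z))\,rN/B\big).$$

### 3.2 Free Layout of the Matrix

Now let $r\le B\le n$. Since $M/B\ge n$ and $rN\le n^{r+1}$, merge sort permutes any $m\le rN$ items with $O(1+rm/B)$ I/Os [1].

For a strip $Z$, order the columns tile by tile, with the uncovered columns last. Store the coefficients of the strip in this order. The program first makes a copy of $x$ in the same order, using $O(rN/B)$ I/Os.

A tile with $m$ columns is processed by scanning its variables and coefficients, using $O(rm/B)$ I/Os. Adding its partial sums to $y$ one by one takes at most $2rn$ I/Os. This is at most $2rm/B$, because $m\ge n^2\ge nB$.

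The uncovered columns give $r\,u(Z)N$ products. We form them in one scan, sort them by row, and add them to the $rK\le N$ entries of $y$ that belong to the strip. This takes $O((1+r^2u(Z))N/B)$ I/Os. Again the strip costs $O((1+r\,u(Z))\,rN/B)$. Summing over the $k/r$ strips gives the following.

**Lemma 1.** *There is an absolute constant $c$ with the following property. Assume (1), with $n$ large. If the average of $u$ over the strips of a banded conformation is at most $1/r$, then it has a program with at most $c\,kN/B$ I/Os that keeps $x$ and $y$ in natural order. For $B=r$ the matrix can be stored in column major layout.*

## 4 A Lower Bound

We count the conformations that have cheap programs. The method is that of [3, Section 5]. We give a full proof because we need densities that are not covered there, and a constant that does not depend on $r$.

**Lemma 2.** *Assume (1). With probability $1-o(1)$, a uniformly random banded conformation has $\mathrm{io}(A)>L\,kN/(20B)$.*

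*Proof.* Put $p=L/20$ and $\ell=\lfloor pkN/B\rfloor$. Consider a program with at most $\ell$ I/Os, padded to exactly $\ell$. By [3, Lemma 1], we may assume that every value is 0, 1, a coefficient, a variable, or a partial sum $\sum_{j\in S}a_{ij}x_j$ of a single row.

Cut the program into **phases** of $\lfloor M/B\rfloor$ I/Os. There are at most $2\ell B/M+1\le3pkN/M$ phases. A phase has at most $3M$ **ports**: the memory cells at its start, the memory cells at its end, and the $B$ cells of each of its I/Os. Label a port "column $j$" if it holds $x_j$, and "row $i$" if it holds a nonzero partial sum of row $i$. Link two ports in any of the following cases:

- they belong to the same phase and have the same label;
- they are the same memory cell at the end of one phase and at the start of the next;
- one belongs to a read, and the other is the same cell in the latest earlier I/O on that track.

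In every connected component, either all ports have the same label or none is labeled.

The **root** of column $j$ is the port at which $x_j$ is first read from its initial cell. The root of a nonempty row $i$ is the port at which $y_i$ is finally written. A value $x_j$ can only arise from an earlier copy of $x_j$. Following copies backward in time therefore connects every port labeled "column $j$" to the root of that column.

For each nonzero $(i,j)$, take the multiplication that contributes $a_{ij}x_j$ to $y_i$. Its phase has a port labeled "column $j$". Follow the contribution forward in time. It leaves the phase through a port labeled "row $i$", and its further path connects that port to the root of row $i$. We associate this pair of ports with $(i,j)$.

The links, the roots and the set of $kN$ pairs determine the conformation. We now count the bits needed to describe them. We use $\log(kN)\le2\log N=r\log M$ and $r\le\min\{B,k\}$. The terms $O(1)$ may depend on $L$.

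1. For each I/O, name the earlier I/O to which it is linked, if any. This takes $\ell\log\ell\le pkN(\log M+O(1))$ bits.
2. For each labeled port, name the first port of its phase with the same label. Let an unlabeled port name itself. This takes at most $9pkN\log(3M)$ bits.
3. The roots take at most $2N\log(9pkN+1)\le2kN(\log M+O(1))$ bits.
4. The pairs form a subset of size $kN$ of a set of at most $27pMkN$ pairs. This takes at most $kN\log(27epM)$ bits.

The total is $(L/2+3)\,kN\log M+O(kN)$. The number of banded conformations is $2^{(L+1)kN\log M}$, and $L+1>L/2+3$. ∎

## 5 Hiding the Tiles

Fix the string length $r$. For rationals $\kappa\ge1$ and $\mu\ge2$, let $U$ denote a uniformly random list of $n^\mu$ strings in $[n^\kappa]^r$. We let $n$ range over the powers of a fixed power of two, chosen so that the finitely many sizes we use are integers.

Call $(\kappa,\mu)$ **deceptive** if for every polynomial $s$ there are random lists $Y=Y_n$, of the same format as $U$, such that

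- $\mathbb E\,u(Y)\to0$, and
- for large $n$, every circuit of size $s(n)$ has advantage at most $1/s(n)$ on $Y$ versus $U$.

Call the pair **weakly deceptive** if this holds with $o(1)$ in place of $1/s(n)$. The distribution of $Y$ may depend on $s$, and it need not be efficiently samplable.

The pair $(1,\mu)$ is deceptive for every $\mu\ge2$: take $Y=U$, since the whole list is one tile. A deceptive pair remains deceptive when $\kappa$ is decreased, by dropping bits of the symbols and using (T1). It also remains deceptive when $\mu$ is increased. For this, concatenate independent copies of $Y$ chosen for a larger polynomial, use (T2), and replace the copies one at a time to bound the advantage.

### 5.1 Reducing the Advantage

The following argument adapts Nisan's minimax proof of Impagliazzo's hard-core lemma [9]. Hard-core lemmas for indistinguishability appear in [15]. Nagda and Raghavendra [16] construct planted clique distributions with arbitrarily small polynomial advantage.

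**Lemma 3.** *Every weakly deceptive pair is deceptive.*

*Proof.* Fix a polynomial $s=s(n)$. Let $\mathcal F$ consist of the Boolean functions on lists that have circuits of size $s$, their complements, and the constant 0. Consider the finite zero-sum game in which the minimizer picks a list $Z$, the maximizer picks $f\in\mathcal F$, and the payoff is
$$u(Z)+s\cdot\big(\mathbb E f(U)-f(Z)\big).$$
Let $\nu$ be its value. The mixed strategy $U$ shows that $\nu\le1$.

Let $Y$ be an optimal mixed strategy of the minimizer. Taking $f=0$ gives $\mathbb E\,u(Y)\le\nu$. Since $u\ge0$, every $f\in\mathcal F$ satisfies $\mathbb Ef(U)-\mathbb Ef(Y)\le1/s$. As $\mathcal F$ contains complements, the advantage of every circuit of size $s$ is at most $1/s$. It remains to prove $\nu\to0$.

An optimal strategy of the maximizer is a convex combination $\bar f$ of members of $\mathcal F$ with
$$u(Z)\ge\nu+s\big(\bar f(Z)-\mathbb E\bar f(U)\big)\qquad\text{for all }Z.$$
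There are $2^{\mathrm{poly}(n)}$ lists. By Hoeffding's inequality and a union bound, some average $\tilde f$ of polynomially many members of $\mathcal F$ satisfies $|\tilde f-\bar f|\le1/(ns)$ on all of them. Define
$$g(Z)=\max\Big\{0,\ \nu-\tfrac2n+s\big(\tilde f(Z)-\mathbb E\tilde f(U)\big)\Big\}.$$
Then $0\le g\le u\le1$ everywhere, and $\mathbb E\,g(U)\ge\nu-2/n$.

For each $\tau\in[0,1]$, the test "$g(Z)>\tau$" is a threshold of the functions averaged in $\tilde f$. It therefore has a circuit whose size is bounded by a polynomial $s'$ independent of $\tau$. Let $Y'$ witness weak deceptiveness for $s'$. Integrating over $\tau$ gives
$$\nu-\tfrac2n\le\mathbb E\,g(U)\le\mathbb E\,g(Y')+o(1)\le\mathbb E\,u(Y')+o(1)=o(1).\qquad∎$$

### 5.2 One Level

Let $C\subseteq\mathbb F_q^r$ be a linear code of dimension at most $h$ whose uniform distribution $Q$ is $t$-wise uniform. Put $\alpha=1/r$. Given positive rationals $\kappa,\theta,\mu'$, define $j$ by $q^j=n^\theta$, so that $j=\Theta(\log n)$.

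We define a random list $P$ of $n^{\mu'}$ strings over the alphabet $[n^\kappa]\times\mathbb F_q^j$, which has size $n^{\kappa+\theta}$. First draw uniformly random tables $\sigma_1,\dots,\sigma_r:[n^\kappa]\to\mathbb F_q^j$. Then, independently for each string, draw

- an **address** $z\in[n^\kappa]^r$, uniformly;
- a **pattern** $w\in(\mathbb F_q^j)^r$, whose $j$ **layers** in $\mathbb F_q^r$ are independent samples of $Q^\alpha$.

The string is
$$\big(z_i,\ \sigma_i(z_i)+w_i\big)_{i=1,\dots,r}. \tag{2}$$

**Lemma 4.** *Assume $\mathrm H_q(\delta)$ and $\mu'<\delta t\kappa$. Then every polynomial-size circuit family has advantage $o(1)$ on $P$ versus a uniform list.*

*Proof.* Suppose that the advantage is at least a constant $\varepsilon>0$ for infinitely many $n$. Replace the layers of the second components in (2) by uniform values, one layer at a time. Some step changes the acceptance probability by at least $\varepsilon/j$. The other layers are computed from the addresses and from independent randomness, which we fix by averaging. This gives a polynomial-size circuit $f$ with advantage at least $\varepsilon/j$ on planted versus uniform lists with a *single* layer.

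Take a CSP instance with $v=rn^\kappa$ variables, split into $r$ groups of equal size. Keep the constraints whose $i$th variable lies in the $i$th group for all $i$. Each constraint is kept with probability at least $r^{-r}$, and a kept constraint has a uniform address.

Put $R=\lceil100(j/\varepsilon)^2\rceil$. Since $Rn^{\mu'}=o(v^{\delta t})$, with probability $1-o(1)$ we obtain $R$ lists of $n^{\mu'}$ kept constraints. For each list, draw a fresh uniform vector $\sigma'\in\mathbb F_q^v$, and add $(\sigma'(z_i))_{i\le r}$ to the right-hand side of each constraint. In the planted case the lists are now independent planted lists with one layer. In the null case they are independent uniform lists.

Average $f$ over the $R$ lists, and compare the result with the midpoint of its two possible expectations. By Chebyshev's inequality, the answer is wrong with probability at most $j^2/(R\varepsilon^2)\le1/100$ in either case. Fixing the random choices gives polynomial-size circuits with advantage $0.98-o(1)$ for infinitely many $v$. This contradicts $\mathrm H_q(\delta)$. ∎

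**Lemma 5.** *Assume $\mathrm H_q(\delta)$, and let $C$, $h$, $t$ be as above. If $(\kappa,\mu)$ is deceptive and*
$$\mu+(h+3)\,\theta<\mu'<\delta t\kappa, \tag{3}$$
*then $(\kappa+\theta,\mu')$ is deceptive.*

*Proof.* By Lemma 3, it suffices to prove weak deceptiveness. Fix a polynomial $s$. Let $Y$ witness that $(\kappa,\mu)$ is deceptive for a larger polynomial $s'$, specified below. We construct a list $Y'$ by modifying $P$.

Draw the tables and all patterns as in $P$. Call a pattern **typical** if at most $2j/r$ of its layers lie outside $C$. Each layer lies outside $C$ with probability at most $1/r$, independently. By Chebyshev's inequality, a pattern is atypical with probability at most $r/j=o(1)$. Choosing the exceptional layers and then the values of all layers shows that the number of typical patterns is at most
$$2^j\cdot q^{hj}\cdot q^{r\cdot2j/r}\le q^{(h+3)j}=n^{(h+3)\theta}.$$

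For each typical pattern, divide the positions having that pattern into **batches** of exactly $n^\mu$, leaving fewer than $n^\mu$ over. By (3), the expected fraction of positions outside all batches is at most
$$r/j+n^{\mu+(h+3)\theta-\mu'}=o(1).$$
Give these positions uniform addresses. For each batch, take the list of addresses from an independent copy of $Y$. Form the strings by (2), and call the result $Y'$.

Within a batch the pattern is constant, so (2) applies one fixed map to each coordinate of the addresses. By (T1) and (T2),
$$\mathbb E\,u(Y')\le\mathbb E\,u(Y)+o(1)=o(1).$$

Now condition on the tables and patterns. The list $P$ is obtained by the same procedure, with uniform addresses in every batch. Pass from $P$ to $Y'$ one batch at a time, in at most $n^{\mu'}$ steps. In each step, fix all addresses outside the current batch. A circuit of size $s$ then becomes a test of $Y$ versus $U$ of size $s+\mathrm{poly}(n)$, with the tables built in. Choose $s'$ larger than this size and larger than $n^{\mu'+1}$. The total advantage on $P$ versus $Y'$ is then at most $1/n$.

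By Lemma 4, circuits of size $s$ have advantage $o(1)$ on $P$ versus a uniform list. Hence $Y'$ witnesses weak deceptiveness. ∎

### 5.3 Many Levels

The number of levels below is a constant, so all circuit sizes remain polynomial.

**Lemma 6.** *Let $\lambda\ge2$ be an integer.*

*(i) If $\mathrm H_2(\delta)$ holds, there is a power of two $r\ge2\lambda$ such that $(\lambda,r)$ is deceptive for strings of length $r$.*

*(ii) If $\mathrm H_q(\delta)$ holds for all powers of two $q$, then for every $0<\beta<\delta$ one can take $r=O_{\beta,\delta}(\lambda^{1/\beta})$.*

*Proof.* In both cases we reach a deceptive pair $(\kappa_d,\mu_d)$ with $\kappa_d\ge\lambda$ and $\mu_d\le r$. Decreasing $\kappa_d$ and increasing $\mu_d$ then finishes the proof.

*(i)* Let $t_0\ge8/\delta$ be a power of two, and let $D_0=\lceil\log\lambda\rceil$. The harmonic series diverges, so we can choose $D\ge D_0$ with
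$$\prod_{a=D_0}^{D}\Big(1+\frac{\delta}{8(a+6)}\Big)\ge\lambda. \tag{4}$$
Put $r=t_02^D$, and start from $(\kappa_0,\mu_0)=(1,2)$. For $0\le i\le D-D_0$ define
$$t_i=2^it_0,\qquad\theta_i=\frac{\delta\kappa_i}{8(D-i+6)},\qquad\kappa_{i+1}=\kappa_i+\theta_i,\qquad\mu_{i+1}=\frac{\delta t_i\kappa_i}2.$$

We have $\mu_i\le\delta t_i\kappa_i/4$ for all these $i$. For $i=0$ this follows from the choice of $t_0$. For $i>0$ it follows from $t_i=2t_{i-1}$ and $\kappa_i\ge\kappa_{i-1}$.

Lemma 10 gives a $t_i$-wise uniform binary code of dimension at most $h_i=t_i(D-i+2)+1$. Since $h_i+3\le t_i(D-i+6)$,
$$\mu_i+(h_i+3)\theta_i\le\tfrac38\,\delta t_i\kappa_i<\mu_{i+1}<\delta t_i\kappa_i.$$
By Lemma 5 and induction, all pairs $(\kappa_i,\mu_i)$ are deceptive.

By (4), there is a first $d\le D-D_0+1$ with $\kappa_d\ge\lambda$. For this $d$,
$$\mu_d\le t_{d-1}\kappa_{d-1}\le r2^{-D_0}\lambda\le r.$$
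Also $r\ge t_0\lambda\ge2\lambda$.

*(ii)* For a rational $0<\varepsilon<\delta$, put $\xi=(1+5\varepsilon^2)/(1-\varepsilon/\delta)$. Then $\xi>1+\varepsilon$, and $\log\xi/\log(1+\varepsilon)\to1/\delta$ as $\varepsilon\to0$. Fix $\varepsilon$ so that this quotient is at most $1/\beta$. Define
$$\kappa_i=(1+\varepsilon)^i,\qquad\mu_i=\xi^i/\varepsilon,\qquad\theta_i=\varepsilon\kappa_i,\qquad t_i=\Big\lfloor\frac{\mu_{i+1}}{\delta\kappa_i}\Big\rfloor+1.$$

Let $d$ be the first index with $\kappa_d\ge\lambda$. Then $\mu_d\le(\xi/\varepsilon)\lambda^{1/\beta}$. Let $r$ be the least power of two that is at least $2\lambda$, $\mu_d$ and all of $t_0,\dots,t_{d-1}$. Thus $r=O_{\beta,\delta}(\lambda^{1/\beta})$.

At level $i$, use the Reed–Solomon code of length $r$ and dimension $t_i$ over $\mathbb F_r$. It is $t_i$-wise uniform. Since $\kappa_i\le\varepsilon\mu_i$,
$$\mu_i+(t_i+3)\theta_i\le(1+4\varepsilon^2)\mu_i+\frac\varepsilon\delta\,\mu_{i+1}<\mu_{i+1}<\delta t_i\kappa_i.$$
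So Lemma 5 applies at every level, starting from the deceptive pair $(1,1/\varepsilon)$. ∎

## 6 Hardness of Approximation

Let $c$ be the absolute constant of Lemma 1.

**Theorem 7.** *Assume $\mathrm H_2(\delta)$ for some $\delta>0$. For every integer $L\ge20$ there are a constant $r$ and an infinite sequence of values $n$ such that the following holds for all parameters (1).*

*(a) With probability $1-o(1)$, a uniformly random banded conformation has*
$$\mathrm{io}(A)>\frac L{20}\cdot\frac{kN}B.$$

*(b) For every polynomial $s$ there is a distribution on banded conformations, all satisfying*
$$\mathrm{io}(A)\le c\cdot\frac{kN}B,$$
*that circuits of size $s(N)$ distinguish from the uniform one with advantage $o(1)$. The programs keep $x$ and $y$ in natural order. For $B=r$ they use column major layout.*

*If $\mathrm H_q(\delta)$ holds for all powers of two $q$, then for every $0<\beta<\delta$ one can take $r=O_{\beta,\delta}(L^{1/\beta})$.*

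*Proof.* Take $r$ from Lemma 6 with $\lambda=2L+2$. Then $r\ge4L+4$, $K=n^\lambda$ and $N=n^r$. Part (a) is Lemma 2.

For (b), let $Y$ witness that $(\lambda,r)$ is deceptive for a polynomial exceeding both $s(N)$ and $nN$. Draw the $k/r\le N$ strips independently from $Y$. Replacing them one at a time by uniform strips shows that the advantage is at most $1/n$.

The average of $u$ over the strips has expectation $o(1)$. By Markov's inequality, it is at most $1/r$ with probability $1-o(1)$. Condition on this event. This changes the advantage by $o(1)$, and Lemma 1 now applies to every conformation in the support. ∎

For column major layout, the algorithm of [3] exceeds the scanning cost by a factor $O(\Lambda_{\mathrm{col}})$, where $\Lambda_{\mathrm{col}}=1+\log_{M/B}\max\{1,N/\max\{k,M\}\}$.

**Corollary 8.** *Assume $\mathrm H_2(\delta)$ for some $\delta>0$, and put $\gamma=1/(60c)$.*

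*(i) For every $\Lambda_0$, no approximation algorithm has ratio $\gamma\Lambda$ on all instances with $\Lambda\ge\Lambda_0$ and $M\ge B^2$. The same holds for the optimum in column major layout, with $\Lambda_{\mathrm{col}}$ in place of $\Lambda$.*

*(ii) For every constant $\rho$ there is a constant $k$ such that no approximation algorithm has ratio $\rho$ on matrices with $k$ nonzeros per column.*

*(iii) If $\mathrm H_q(\delta)$ holds for all powers of two $q$, then for every $0<\beta<\delta$ there is a constant $k$ such that no approximation algorithm has ratio $(\log_{M/B}N)^\beta$ on matrices with $k$ nonzeros per column.*

*Proof.* Suppose an algorithm has ratio at most $L/(20c)$ on the instances of Theorem 7, for some choice of $B$ and $k$. Accept if its estimate exceeds $LkN/(20B)$. This test accepts a uniform banded conformation with probability at least $2/3-o(1)$. It accepts each conformation from part (b) with probability at most $1/3$. After its random bits are fixed, it is a polynomial-size circuit with advantage $1/3-o(1)$, contradicting Theorem 7.

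For (i), take $L\ge\Lambda_0$ and $k=N/K$. Then $N/(kM)=M^L$, and $\sqrt M\le M/B\le M$. Hence $L\le\Lambda\le3L$, and $\gamma\Lambda\le L/(20c)$. For column major layout, also take $B=r$. Since $k\ge M$, we have $L\le\Lambda_{\mathrm{col}}\le2L+3\le3L$. The lower bound in (a) holds for every layout, so the same argument applies.

For (ii), take $L\ge20c\rho$ and $k=r$.

For (iii), fix $\beta<\beta'<\delta$, and take $k=r=O(L^{1/\beta'})$. Then $(\log_{M/B}N)^\beta\le r^\beta=O(L^{\beta/\beta'})$. This is below $L/(20c)$ for large $L$. ∎

The last consequence concerns proofs of lower bounds. It is a barrier of the kind introduced in [19].

**Corollary 9.** *Assume $\mathrm H_2(\delta)$ for some $\delta>0$, and take the parameters of Theorem 7. Suppose that a property of conformations is decided by polynomial-size circuits and holds for a constant fraction of the banded conformations. Then, for all large $n$ in the sequence, it holds for some conformation with $\mathrm{io}(A)\le c\,kN/B$.*

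*Proof.* Otherwise the circuits would have constant advantage against the distribution in Theorem 7(b), for infinitely many $n$. ∎

## A Technical Lemma

The following is the Gilbert–Varshamov bound, applied to the dual code.

**Lemma 10.** *Let $r=2^at$ for integers $a\ge0$ and $t\ge1$. There is a linear code in $\mathbb F_2^r$ of dimension at most $t(a+2)+1$ whose uniform distribution is $t$-wise uniform.*

*Proof.* Put $h=t(a+2)+1$, and draw a uniformly random $h\times r$ matrix over $\mathbb F_2$. A fixed nonempty set of columns sums to zero with probability $2^{-h}$. The number of sets of at most $t$ columns is at most $(er/t)^t<2^h$. Hence, for some matrix, any $t$ columns are linearly independent. Its row space is the required code. ∎
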